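\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\srisk}{\mathcal{R}^{\operatorname{std}}}
\newcommand{\arisk}{\mathcal{R}^{\operatorname{adv}}_{\alpha}}
\newcommand{\pto}{\overset{\text{pr.}}{\to}}

\title{A Short Proof of the Harmfulness of Benign Overfitting\\ for Adversarial Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hao and Zhang showed that, under benign overfitting, the min-norm interpolator of noisy data has vanishing standard risk and diverging adversarial risk. We give a short, self-contained proof of both statements, with the same rates in probability. It applies one elementary symmetrization inequality twice, to the columns and to the rows of the design matrix. The rest is Cauchy--Schwarz and Markov's inequality. No covering argument, exponential tail bound, Woodbury identity or earlier benign overfitting theorem is used, and bounded fourth moments replace subgaussian tails. We also show that the companion trade-off theorem for ridge regression is false as stated, and we prove a corrected version.
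\end{abstract}

\section{Introduction}

A linear model with many weak features can fit noisy labels exactly and still predict well \citep{bllt}. \citet{hz} proved that this ``benign overfitting'' has a price. Their main theorem (Theorem~1 there) says that the standard risk of the min-norm estimator tends to zero while its adversarial risk tends to infinity, even for a robust target.

Their proof has two halves. Consistency is imported from \citet{tb}, who split the risk into six terms. These are controlled through the extreme eigenvalues of three random matrices: the Gram matrix of the weak features, a reweighted version of it, and the sample covariance of the strong features. For divergence, Hao and Zhang remove one feature at a time with the Woodbury identity. They bound the spectra of the resulting matrices, use concentration for projections onto their eigenspaces, and combine the separate estimates with a summation lemma. In this paper we replace both halves.

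\paragraph{Main contribution.}
\begin{itemize}
\item We prove the main theorem of \citet{hz} from first principles, under a weaker moment assumption (Theorem~\ref{thm:main}). The proof, including that of benign overfitting itself, is Section~\ref{sec:argument}.
\item We give a counterexample to their second theorem, on ridge regression (Example~\ref{ex}). We prove its conclusion, uniformly in the ridge parameter, when the target is bounded and consecutive leading eigenvalues have bounded ratio (Theorem~\ref{thm:trade}).
\end{itemize}
Three observations make the proof short.
\begin{itemize}
\item The only uniform estimates needed are \emph{lower} bounds on $\|X^\top a\|$ and $\|Xv\|$, where $X$ is the design matrix. After passing from squares to absolute values, both follow from the same inequality. Its two error terms vanish precisely under the two rank conditions for benign overfitting.
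\item These bounds control three operator norms, from which the bias and the variance can each be read off in one display. We never solve for the estimator on the strong features.
\item The lower bound on the norm of the estimator is one application of Cauchy--Schwarz to $XX^\dagger=I$.
\end{itemize}

\section{Related works}

\paragraph{Benign overfitting.}
The effective ranks and the split into strong and weak features are due to \citet{bllt}. The rate for the standard risk that we reprove is due to \citet{tb}. \citet{ls} derive it from the Dvoretzky--Milman theorem and isomorphy properties of the design, and extend it to designs with about $\log n$ moments. Other routes to consistency use the Gaussian minimax theorem \citep{kzss}, or duality together with concentration and central limit arguments \citep{bs}. Both of these also cover other norms. \citet{mr} give an elementary analysis of ridge regression, but its bound requires positive regularization.

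\paragraph{One-sided estimates.}
That lower bounds on empirical quadratic forms need no concentration is the idea of the small-ball method \citep{km,m}. Our Lemma~\ref{lem:sym} is the classical symmetrization and contraction bound for linear classes \citep{lt,bm}, and we include its usual proof. The estimate on the kernel of $X$ in Lemma~\ref{lem:op} is of the ``low $M^*$'' type \citep{pt}. For interpolation, the closest arguments are those of \citet{cl} and \citet{clv}; see also \citet{s} for small-ball assumptions in this problem. Our inequality~\eqref{eq:rows} is of the kind behind Theorem~2.1 of \citet{clv}. Applied directly to the estimation error, as it is there, it gives a risk bound of the order of the noise variance, which need not vanish. We instead turn it into operator norm bounds, and apply the one for the noise only to the strong features.

\paragraph{Adversarial robustness.}
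The reduction of adversarial risk to standard risk and parameter norm appears in \citet{rs} and \citet{hz}. \citet{wsh} prove norm growth for near-interpolators under power-law spectra and a random matrix assumption. \citet{py} also study the damage that interpolation does to robustness in regression.

In summary, the statement of Theorem~\ref{thm:main} and the probabilistic tool are both known. What we add is the short path from the tool to the statement.

\section{Preliminaries}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_M^2=v^\top Mv$. The pseudoinverse of $M$ is $M^\dagger$. The vector $\theta_{0:k}$ keeps the first $k$ coordinates of $\theta$ and sets the rest to zero, and $\theta_{k:\infty}=\theta-\theta_{0:k}$. For $U_n\ge0$, the relation $U_n=O_p(a_n)$ means that for each $\delta>0$ there is a $C$ with $\mathbb P(U_n>Ca_n)\le\delta$ for all large $n$. Markov's inequality says that $U_n=O_p(\E U_n)$.

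\subsection{Ridge regression in linear model}

The data are i.i.d.\ pairs $(x_j,y_j)\in\R^p\times\R$, $1\le j\le n$. We allow $p=\infty$, in which case $\R^p$ means $\ell_2$. Let $X$ have rows $x_j^\top$ and let $y$ be the vector of labels. For $\lambda\ge0$ put
\[
G_\lambda=X^\top(XX^\top+n\lambda I)^\dagger,\qquad \hat\theta_\lambda=G_\lambda y,\qquad Q_\lambda=I-G_\lambda X .
\]
Thus $G_0=X^\dagger$, the min-norm estimator is $\hat\theta_0$, and $Q:=Q_0$ is the orthogonal projection onto $\ker X$.

\subsection{Performance measures}

Let $\theta$ be the true parameter, $x_\star$ a fresh input, and $\alpha>0$ the budget of the adversary. Both risks are conditional on $X$:
\[
\srisk(\hat\theta)=\E_{\theta,y,x_\star}\bigl(x_\star^\top(\hat\theta-\theta)\bigr)^2,\qquad
\arisk(\hat\theta)=\E_{\theta,y,x_\star}\sup_{\|\delta\|\le\alpha}\bigl((x_\star+\delta)^\top\hat\theta-x_\star^\top\theta\bigr)^2 .
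\]
The supremum equals $(|x_\star^\top(\hat\theta-\theta)|+\alpha\|\hat\theta\|)^2$, so
\begin{equation}\label{eq:adv}
\alpha^2\E_{\theta,y}\|\hat\theta\|^2\le\arisk(\hat\theta)\le2\alpha^2\E_{\theta,y}\|\hat\theta\|^2+2\srisk(\hat\theta).
\end{equation}

\subsection{Data assumptions and effective ranks}

We work in an eigenbasis of the covariance $\Sigma=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$, where $\lambda_1\ge\lambda_2\ge\dots>0$ and $\tr\Sigma<\infty$. All of $p,\Sigma,\theta,\sigma$ may depend on $n$.
\begin{enumerate}
\item $x_j=\Sigma^{1/2}\eta_j$. The coordinates of $\eta_j$ are independent, with mean $0$, variance $1$, and fourth moment at most a fixed constant $\kappa\ge3$.
\item Given $X$ and $\theta$, the noise $y-X\theta$ has mean $0$ and covariance $\sigma^2I$, with $\sigma>0$.
\item $\theta$ is a nonzero deterministic vector whose coordinates are given independent uniform signs, independently of $X$.
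\end{enumerate}
This is the model of \citet{hz}, except that they require subgaussian coordinates in item~1. The random signs will matter only for Theorem~\ref{thm:trade}. Item~2 and \eqref{eq:adv} give
\begin{equation}\label{eq:bv}
\srisk(\hat\theta_\lambda)=\E_\theta\|Q_\lambda\theta\|_\Sigma^2+\sigma^2\|\Sigma^{1/2}G_\lambda\|_F^2,\qquad
\arisk(\hat\theta_\lambda)\ge\alpha^2\sigma^2\|G_\lambda\|_F^2 .
\end{equation}

Write the $i$th column of $X$ as $\sqrt{\lambda_i}\,z_i$. The vectors $z_i\in\R^n$ are independent, with $\E\|z_i\|^2=n$. If $W$ is a linear combination of their entries with $\E W^2=1$, expanding the fourth power gives $\E W^4\le\kappa$. H\"older's inequality gives $1\le(\E|W|)^{2/3}(\E W^4)^{1/3}$. Hence, with $\gamma=\kappa^{-1/2}$,
\begin{equation}\label{eq:l1}
\E|z_i^\top a|\ge\gamma\|a\|,\qquad \E|x_j^\top v|\ge\gamma\|v\|_\Sigma\qquad(a\in\R^n,\ v\in\R^p).
\end{equation}

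The tail traces, the effective ranks and the critical index are
\[
T_k=\sum_{i>k}\lambda_i,\qquad r_k=\frac{T_k}{\lambda_{k+1}},\qquad R_k=\frac{T_k^2}{\sum_{i>k}\lambda_i^2},\qquad k^*(b)=\inf\{k\ge0:r_k\ge bn\}.
\]
Once $k$ is chosen, we abbreviate
\[
T=T_k,\qquad \tau=\frac Tn=\frac{\lambda_{k+1}r_k}{n},\qquad
\rho=\max\Bigl\{\frac kn,\frac n{R_k}\Bigr\},\qquad
\beta=\|\theta_{k:\infty}\|_\Sigma^2+\tau^2\|\theta_{0:k}\|_{\Sigma^{-1}}^2 .
\]

\section{Main results for linear model}

\subsection{Adversarial vulnerability of min-norm estimator}

In this notation, Condition~1 and Theorem~1 of \citet{hz} read as follows.

\begin{condition}[Benign overfitting]\label{c:benign}
For some constant $b>0$ and $k=k^*(b)$, we have $\beta\to0$ and $\rho\to0$.
\end{condition}

\begin{theorem}\label{thm:main}
Suppose that Condition~\ref{c:benign} holds and $\sigma^2/\tau\to\infty$. Then, for every $\alpha>0$,
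\[
\srisk(\hat\theta_0)\pto0,\qquad \frac{\arisk(\hat\theta_0)}{\alpha^2}\pto\infty .
\]
In the first limit it is understood that $\sigma^2$ is bounded or, more generally, that $\sigma^2\rho\to0$.
\end{theorem}

\begin{remark}\label{r:noise}
The last sentence is implicit in \citet{hz}. They deduce consistency from their Corollary~6, whose bound contains the term $\sigma^2(k/n+n/R_k)$. With no upper restriction on $\sigma^2$ the first limit is false; see the end of Appendix~\ref{a:ex}.
\end{remark}

\subsection{Trade-off phenomena in ridge regression}

This subsection is not needed for Theorem~\ref{thm:main}. Let $k=k^*(b)$, put $\lambda_0=\lambda_1$, and define
\[
s_w=\frac{\|\theta_{w:\infty}\|_\Sigma^2\,T_w}{\|\theta\|^2\lambda_{w+1}^2},\qquad
B(\mu)=\sum_i\lambda_i\theta_i^2\min\{1,\mu^2/\lambda_i^2\}.
\]
The following is Condition~2 of \citet{hz}.\footnote{In the denominator of item~2 their statement has $\Sigma_{0:k^*}$, whereas their examples and proof have $\Sigma_{0:k^*}^{-1}$. We follow the latter. Example~\ref{ex} satisfies both versions.}

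\begin{condition}[Trade-off]\label{c:trade}\leavevmode
\begin{enumerate}
\item The least $w\ge0$ with $s_w\ge n\sqrt\rho$ satisfies $w<k$.
\item If $1\le i=i(n)\le k$ and $\lambda_i/\lambda_{k+1}\to\infty$, then $B(\lambda_i)/B(\lambda_{k+1})\to\infty$.
\item For the index $w$ of item~1, $\sigma^2T_w/(n\lambda_w^2)\to0$ and $\sum_{1\le i\le w}\sigma^2/(n\lambda_i)\to0$.
\end{enumerate}
\end{condition}

Their Theorem~2 asserts that, under both conditions and $\sigma^2/\tau\to\infty$, the quantity
\[
F(\lambda)=\frac{\srisk(\hat\theta_\lambda)}{\|\theta\|^2\,\srisk(\hat\theta_0)}+\frac{\arisk(\hat\theta_\lambda)}{\alpha^2}
\]
diverges in probability for every $\lambda\ge0$. This can fail when the spectrum has large gaps.

\begin{example}\label{ex}
Take Gaussian inputs, $\sigma=1$, $\theta=\pm e_2$, $p=n^2+2$, and
\[
\lambda_1=1,\qquad\lambda_2=n^{-1},\qquad\lambda_3=\dots=\lambda_p=n^{-9/4}.
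\]
Then Conditions~\ref{c:benign} and~\ref{c:trade} hold and $\sigma^2/\tau\to\infty$, but $F(1)=O_p(1)$.
\end{example}

For bounded targets, excluding such gaps repairs the statement. The two linear examples of \citet{hz} satisfy the added hypotheses.

\begin{theorem}\label{thm:trade}
Suppose that Conditions~\ref{c:benign} and~\ref{c:trade} hold and $\sigma^2/\tau\to\infty$. Suppose also that, for a constant $L$, we have $\|\theta\|\le L$ and $\lambda_i\le L\lambda_{i+1}$ for $1\le i\le k$. Then $\inf_{\lambda\ge0}F(\lambda)\pto\infty$ for every $\alpha>0$.
\end{theorem}

Theorem~\ref{thm:trade} and Example~\ref{ex} are proved in Appendices~\ref{a:trade} and~\ref{a:ex}.

\section{The argument for linear model}\label{sec:argument}

\subsection{Technical theorem and lemmas}

We prove the following rates. The index $k$ need not be the critical one.

\begin{theorem}\label{thm:rates}
Let $k=k(n)$ be any sequence with $\rho\to0$. Then
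\[
\srisk(\hat\theta_0)=O_p(\beta+\sigma^2\rho),\qquad \|X^\dagger\|_F^{-2}=O_p(\tau).
\]
\end{theorem}

By \eqref{eq:bv}, the second estimate gives $\alpha^2/\arisk(\hat\theta_0)=O_p(\tau/\sigma^2)$. So Theorem~\ref{thm:rates} implies Theorem~\ref{thm:main}. Its proof uses two lemmas.

\begin{lemma}\label{lem:sym}
Let $\xi_1,\dots,\xi_m$ be independent, square-integrable random vectors in $\R^d$ or $\ell_2$. There is a random variable $U\ge0$ with $\E U\le2(\sum_j\E\|\xi_j\|^2)^{1/2}$ such that
\[
\sum_j\E|\xi_j^\top v|\le\sum_j|\xi_j^\top v|+U\|v\|\qquad\text{for all }v .
\]
\end{lemma}

\begin{lemma}\label{lem:op}
If $\rho\to0$, then $XX^\dagger=I$ with probability tending to one, and
\[
\|X^\dagger\|^2=O_p(1/T),\qquad\|\Sigma^{1/2}X^\dagger\|^2=O_p(1/n),\qquad\|\Sigma^{1/2}Q\|^2=O_p(\tau).
\]
\end{lemma}

\subsection{Proofs for the technical theorem and lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
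All suprema are over the unit ball. Put $U=\sup_v\sum_j(\E|\xi_j^\top v|-|\xi_j^\top v|)$. Take independent copies $\xi_j'$ and independent uniform signs $\epsilon_j$. By Jensen's inequality and symmetry,
\[
\E U\le\E\sup_v\sum_j\epsilon_j\bigl(|v^\top\xi_j'|-|v^\top\xi_j|\bigr)\le2\,\E\sup_v\sum_j\epsilon_j|\xi_j^\top v| .
\]
For any bounded functions $h$ and $\ell$,
\[
\sup(h+|\ell|)+\sup(h-|\ell|)\le\sup_{u,v}\bigl\{h(u)+h(v)+|\ell(u)-\ell(v)|\bigr\}=\sup(h+\ell)+\sup(h-\ell),
\]
where the equality holds because $u$ and $v$ can be exchanged. Averaging over one sign at a time, we may therefore replace each $|\xi_j^\top v|$ by $\xi_j^\top v$. This gives $\E U\le2\,\E\|\sum_j\epsilon_j\xi_j\|\le2(\sum_j\E\|\xi_j\|^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:op}]
\textbf{Columns.} Choose a finite $m$ with $\sum_{k<i\le m}\lambda_i\ge T/2$. Apply Lemma~\ref{lem:sym} to the vectors $\lambda_iz_i$, $k<i\le m$, for which $\E U\le2T\sqrt{n/R_k}=o(T)$. By \eqref{eq:l1} and Cauchy--Schwarz, for all $a\in\R^n$,
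\[
(\gamma T/2-U)\|a\|\le\sum_{k<i\le m}\lambda_i|z_i^\top a|\le\sqrt T\,\|X^\top a\| .
\]
With probability tending to one, $U\le\gamma T/4$. In that case $X$ has rank $n$ and $\|X^\dagger\|\le4/(\gamma\sqrt T)$.

\medskip\noindent\textbf{Rows.} Let $D=k\Sigma+TI$. Then $\E\|D^{-1/2}x_j\|^2=\sum_i\lambda_i/(k\lambda_i+T)\le2$, since the ranges $i\le k$ and $i>k$ each contribute at most $1$. Apply Lemma~\ref{lem:sym} to the vectors $D^{-1/2}x_j$, obtaining $U'=O_p(\sqrt n)$, and evaluate its inequality at $D^{1/2}v$. By \eqref{eq:l1} and Cauchy--Schwarz, for all $v\in\R^p$,
\[
\gamma n\|v\|_\Sigma\le\sum_j|x_j^\top v|+U'\|v\|_D\le\sqrt n\,\|Xv\|+U'\sqrt k\,\|v\|_\Sigma+U'\sqrt T\,\|v\| .
\]
Since $k/n\to0$, we have $U'\sqrt k\le\gamma n/2$ with probability tending to one. Moving that term to the left,
\begin{equation}\label{eq:rows}
\|v\|_\Sigma\le O_p(n^{-1/2})\,\bigl(\|Xv\|+\sqrt T\,\|v\|\bigr)\qquad\text{uniformly in }v .
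\end{equation}
Taking $v=X^\dagger a$ and using $\sqrt T\|X^\dagger\|=O_p(1)$ gives the second estimate. Taking $v\in\ker X$ gives the third.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
We bound the three quantities in \eqref{eq:bv}, using Lemma~\ref{lem:op} and Markov's inequality.

\medskip\noindent\textbf{Variance.} The $i$th row of $\Sigma^{1/2}X^\dagger$ is $\lambda_iz_i^\top(XX^\top)^\dagger$. Bound each of the first $k$ rows by the operator norm of the whole matrix, and use this formula for the others:
\[
\|\Sigma^{1/2}X^\dagger\|_F^2\le k\|\Sigma^{1/2}X^\dagger\|^2+\|X^\dagger\|^4\sum_{i>k}\lambda_i^2\|z_i\|^2=O_p\Bigl(\frac kn+\frac n{R_k}\Bigr).
\]

\noindent\textbf{Bias.} Use $Q=QQ^\top$ on $\theta_{0:k}$, and $Q=I-X^\dagger X$ on $\theta_{k:\infty}$:
\[
\Sigma^{1/2}Q\theta=(\Sigma^{1/2}Q)(\Sigma^{1/2}Q)^\top\Sigma^{-1/2}\theta_{0:k}+\Sigma^{1/2}\theta_{k:\infty}-(\Sigma^{1/2}X^\dagger)X\theta_{k:\infty}.
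\]
Since $\E\|X\theta_{k:\infty}\|^2=n\|\theta_{k:\infty}\|_\Sigma^2$, it follows that
\[
\tfrac13\,\E_\theta\|Q\theta\|_\Sigma^2\le\|\Sigma^{1/2}Q\|^4\|\theta_{0:k}\|_{\Sigma^{-1}}^2+\|\theta_{k:\infty}\|_\Sigma^2+\|\Sigma^{1/2}X^\dagger\|^2\,\E_\theta\|X\theta_{k:\infty}\|^2=O_p(\beta).
\]

\noindent\textbf{Parameter norm.} Let $\Pi$ be the orthogonal projection of $\R^n$ onto $\{z_1,\dots,z_k\}^\perp$. It annihilates the first $k$ columns of $X$, so $\|\Pi X\|_F^2\le\sum_{i>k}\lambda_i\|z_i\|^2=O_p(nT)$. When $XX^\dagger=I$,
\[
n-k\le\tr\Pi=\tr(\Pi XX^\dagger)\le\|\Pi X\|_F\,\|X^\dagger\|_F .
\]
Hence $\|X^\dagger\|_F^{-2}=O_p\bigl(nT/(n-k)^2\bigr)=O_p(\tau)$.
\end{proof}

\section{Conclusion and discussion}

Each rank condition has one role in the design estimates. The condition $n/R_k\to0$ lets the columns of $X$ fit any label vector at a controlled cost. The condition $k/n\to0$ lets the rows of $X$ control the population norm. Consistency follows from these two facts. Vulnerability follows because at least $n-k$ directions of noise must be fitted by features of total variance only $T$.

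Our estimates hold in probability, as the main theorem requires. We do not reprove the exponential confidence levels in the auxiliary finite-sample bounds of \citet{hz}, or their extension to neural tangent kernels. The column step uses independence between features, and extending the argument to kernel models would require a substitute for it.

\appendix

\section{Proof for Theorem \ref{thm:trade}}\label{a:trade}

We split the range of $\lambda$ at a single threshold $\mu>0$, defined by
\[
\mu^2=t\sigma^2\tau,\qquad t=\max\{\rho^{1/4},(\tau/\sigma^2)^{1/2}\}\to0 .
\]
Then $\mu^2/\tau^2\ge(\sigma^2/\tau)^{1/2}\to\infty$. Item~3 of Condition~\ref{c:trade} gives $\mu^2\le t\sigma^2T_w/n=o(\lambda_w^2)$, and $\lambda_w\le L\lambda_{w+1}$. So $\tau<\mu<\lambda_{w+1}$ for large $n$.

\paragraph{Small regularization: $\lambda\le\mu$.}
Each nonzero singular value $s$ of $X$ gives the singular value $s^{-1}(1+n\lambda/s^2)^{-1}$ of $G_\lambda$. Hence $\|G_\lambda\|_F\ge\|X^\dagger\|_F/(1+n\mu\|X^\dagger\|^2)$. By \eqref{eq:bv}, Lemma~\ref{lem:op} and Theorem~\ref{thm:rates},
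\[
\sup_{\lambda\le\mu}\frac{\alpha^2}{\arisk(\hat\theta_\lambda)}=O_p\Bigl(\frac{\tau}{\sigma^2}\cdot\frac{\mu^2}{\tau^2}\Bigr)=O_p(t).
\]
So the second term of $F$ diverges uniformly on this range.

\paragraph{Large regularization: $\lambda\ge\mu$.}
Here $Q_\lambda=(I+X^\top X/(n\lambda))^{-1}$. Put $Y_i=1+\|z_i\|^2/n$. By Cauchy--Schwarz,
\[
(Q_\lambda)_{ii}\ge\frac1{(Q_\lambda^{-1})_{ii}}=\frac1{1+\lambda_i\|z_i\|^2/(n\lambda)}\ge\frac{\min\{1,\mu/\lambda_i\}}{Y_i}.
\]
As in \citet{tb} and \citet{hz}, the random signs of $\theta$ remove the cross terms in the bias. The weights $\pi_i=\lambda_i\theta_i^2\min\{1,\mu^2/\lambda_i^2\}/B(\mu)$ sum to one, so Jensen's inequality gives
\[
\srisk(\hat\theta_\lambda)\ge\sum_i\theta_i^2\|Q_\lambda e_i\|_\Sigma^2\ge\sum_i\lambda_i\theta_i^2(Q_\lambda)_{ii}^2\ge B(\mu)\sum_i\pi_iY_i^{-2}\ge B(\mu)\Bigl(\sum_i\pi_iY_i\Bigr)^{-2}.
\]
The last sum has mean $2$ and does not depend on $\lambda$. By Theorem~\ref{thm:rates}, the first term of $F$ diverges uniformly on this range once we show that $\|\theta\|^2\sigma^2\rho$ and $\|\theta\|^2\beta$ are both $o(B(\mu))$.

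\emph{The term $\sigma^2\rho$.} Item~1 gives $n\sqrt\rho\le s_w\le T_w/\lambda_{w+1}$. Thus $T_w-T\le k\lambda_{w+1}\le\sqrt\rho\,T_w$, and $T_w\le2T$ for large $n$. Since $\mu<\lambda_{w+1}$,
\[
B(\mu)\ge\frac{\mu^2\|\theta_{w:\infty}\|_\Sigma^2}{\lambda_{w+1}^2}=\frac{\mu^2\|\theta\|^2s_w}{T_w}\ge\frac t2\|\theta\|^2\sigma^2\sqrt\rho\ge\frac{\|\theta\|^2\sigma^2\rho}{2\rho^{1/4}} .
\]

\emph{The term $\beta$.} Let $i$ be the first index with $\lambda_i\le\mu$. We have $\mu<\lambda_1$ and $\lambda_{k+1}\le\tau/b=o(\mu)$. So, for large $n$, $2\le i\le k+1$ and $\lambda_i\ge\lambda_{i-1}/L>\mu/L$. Hence $\lambda_i/\lambda_{k+1}\to\infty$, and in particular $i\le k$ eventually. As $B$ is nondecreasing, item~2 gives $B(\lambda_{k+1})=o(B(\mu))$. Finally, $k\ge1$ by item~1, and $r_{k-1}<bn$ by the minimality of $k$. Thus $\tau<b\lambda_k\le bL\lambda_{k+1}$, and
\[
\|\theta\|^2\beta\le L^2\max\{1,b^2L^2\}\,B(\lambda_{k+1})=o(B(\mu)).
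\]
This completes the proof.\qed

\section{Proof for Example \ref{ex} and Remark \ref{r:noise}}\label{a:ex}

We have $r_0\le3$, $r_1=1+n^{3/4}$ and $r_2=R_2=n^2$. For any fixed $b>0$ and large $n$, therefore,
\[
k=2,\qquad\tau=n^{-5/4},\qquad\rho=2/n,\qquad\beta=n^{-3/2}.
\]
So Condition~\ref{c:benign} holds and $\sigma^2/\tau\to\infty$. Next, $s_0\le3/n$ and $s_1=1+n^{3/4}\ge n\sqrt\rho$, so $w=1<k$. Item~2 of Condition~\ref{c:trade} holds because $B(\lambda_1)=B(\lambda_2)=1/n$ and $B(\lambda_3)=n^{-7/2}$. (The other denominator mentioned in the footnote is $n^{-11/2}$.) Both quantities in item~3 are $O(1/n)$.

By \eqref{eq:bv}, $\srisk(\hat\theta_0)\ge\sigma^2\lambda_p\|X^\dagger\|_F^2$. Since $\tau/\lambda_p=n$, Theorem~\ref{thm:rates} gives
\begin{equation}\label{eq:ex}
1/\srisk(\hat\theta_0)=O_p(n/\sigma^2).
\end{equation}
On the other hand, $\hat\theta_1=(X^\top X+nI)^{-1}X^\top y$. Using $\sigma=1$, $\E\|X\|_F^2\le3n$ and $\E\|Xe_2\|^2=1$, we get
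\[
\E_{\theta,y}\|\hat\theta_1\|^2\le n^{-2}\,\E_{\theta,y}\|X^\top y\|^2\le n^{-2}\|X\|_F^2\bigl(\|Xe_2\|^2+1\bigr)=O_p(1/n).
\]
Since $\|\Sigma\|=1$ and $\|\theta\|_\Sigma^2=1/n$, it follows that $\srisk(\hat\theta_1)=O_p(1/n)$. Then $\arisk(\hat\theta_1)=O_p(1/n)$ by \eqref{eq:adv}. Together with \eqref{eq:ex}, this gives $F(1)=O_p(1)$.

For Remark~\ref{r:noise}, keep the same design and take $\sigma^2=n$. Condition~\ref{c:benign} and $\sigma^2/\tau\to\infty$ still hold, but \eqref{eq:ex} shows that $\srisk(\hat\theta_0)$ does not tend to zero in probability.\qed

\end{document}
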